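# Individualized Causal Effects without an Exposure Mapping: Polynomial Sample Complexity at Every Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Each unit of a network receives a slate of $p$ binary features, and its outcome depends on its own slate and those of its $k$ neighbors. We ask how many units are needed to estimate this response under every assignment when no exposure mapping is given. Walsh sparsity in the unit's own slate is not enough: $2^p$ units may be needed. If the response is approximately sparse in each slate separately, with active interactions that depend arbitrarily on the other slates, the answer at fixed degree is $\Theta(p^{k+1})$. Our main result is that this growth with the degree reverses. Suppose that neighbors are anonymous, have influence $O(1/k)$, and share their active interactions at each configuration. The $p^{k+1}$ lower bound persists, but at any fixed accuracy $\Theta(p)$ units suffice once $k$ exceeds a constant independent of $p$. The sample complexity is therefore polynomial in $p$ uniformly over all degrees. The reason is a structure theorem: at large degree, every such response has a uniformly accurate exposure mapping of bounded dimension.

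## 1. Introduction

An experimenter who toggles many features on a network wants to predict each unit's outcome under assignments that were never run. Lu, Chi, Hu and Zhang (2026) call such a predictor a *global potential-outcome emulator*, and ask for one that does not collapse the intervention space. They assume that the response is sparse in the unit's own slate, and handle neighbors by matching similar rooted configurations, following Auerbach and Tabord-Meehan (2021). Their guarantees are stated in terms of the effective number of matches. Two independent uniform slates coincide with probability $2^{-p}$, so these guarantees leave open whether a population of polynomial size can suffice.

Three literatures bear on this question. Work on interference usually posits an exposure mapping, a low-dimensional summary through which assignments act (Aronow and Samii, 2017; Li and Wager, 2022). The mapping may be misspecified (Sävje, 2024) and is hard to test (Gao et al., 2026), which has prompted attempts to learn it (Huber et al., 2026). Learning a short summary presupposes that one exists.

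Work on combinatorial treatments assumes that one small set of Walsh characters describes the whole response (Agarwal et al., 2023). Under this assumption, van Doornmalen et al. (2026) determine the sample complexity of uniform estimation. Their bounds do not cover active characters that depend on other units' slates, because the joint spectrum can then be completely flat.

Junta theorems deduce dependence on few variables from limited sensitivity (Simon, 1983; Friedgut, 1998). Austin (2013) proves a version for Lipschitz functions, in mean, and notes that it fails uniformly. In our problem the candidate variables are the $2^p$ averages of Walsh characters over the neighbors. They cannot be varied separately, and the response is defined only on lists of $k$ slates. When $k<p$, at least $2^{p-k}$ of the averages equal one in *every* neighborhood. A mean-field description of the neighborhood is thus unavailable.

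Our contributions are as follows.

- We show that sparsity in each slate separately gives sample complexity $\Theta(p^{k+1})$ at fixed degree. The upper bound requires neither smoothness nor anonymity.
- We prove that an exposure mapping of bounded dimension exists at large degree (Theorem 3.1). Its dimension and the degree threshold are both independent of $p$. The proof couples many independent neighborhoods through a communication protocol.
- We give a one-shot design that uses $O(p)$ outcomes at large degree, which is optimal. Together the two regimes give a polynomial bound that is uniform in the degree.

## 2. Problem Formalization

Slates belong to $\mathcal T=\{-1,1\}^p$, a group under coordinatewise multiplication. Its Walsh characters are $Z_S(t)=\prod_{l\in S}t_l$. We regard their indices as a vector space over $\mathbb F_2$, so that $Z_SZ_{S'}=Z_{S+S'}$ and $Z_0=1$. A subspace $\Gamma$ partitions $\mathcal T$ into $2^{\dim\Gamma}$ *cells*, on each of which all $Z_S$ with $S\in\Gamma$ are constant.

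A *configuration* $\mathbf t=(t_0,t_1,\dots,t_k)$ lists a unit's own slate and those of its $k\ge1$ neighbors. We work within one stratum of covariates and neighborhood shape.

**Assumption 2.1 (Local interference).** Units in the stratum share a response $f:\mathcal T^{k+1}\to[-1,1]$. A unit with configuration $\mathbf T_i$ has outcome $Y_i=f(\mathbf T_i)+\xi_i$, where the noises are independent standard Gaussians.

Our designs use $n$ such units with disjoint closed neighborhoods, called *egos*. In a $k$-regular network, greedy selection from a stratum of size $N$ gives $n\ge N/(k^2+1)$. Our lower bounds allow any $n$ configurations, even chosen adaptively.

An estimator is *$\varepsilon$-accurate* on a class if $\|\hat f-f\|_\infty\le\varepsilon$ with probability at least $0.9$ for every $f$ in the class. It then estimates all own-treatment, spillover and joint contrasts simultaneously to within $2\varepsilon$.

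Let $\alpha^j_S(\mathbf t)$ be the Walsh coefficients of $f$ as a function of slate $j$, with the other slates fixed at $\mathbf t$. Fix any $\gamma>0$ and put $\tau_s=(1+s)^{-\gamma}$. All constants may depend on $\gamma$.

**Assumption 2.2 (Separate sparsity).** For every $\mathbf t$, every $j\in\{0,\dots,k\}$ and every integer $s\ge0$, there is a set $A$ of at most $s$ characters with
$$\sum_{S\notin A\cup\{0\}}|\alpha^j_S(\mathbf t)|\le\tau_s/2 .$$

For $j=0$ this is a uniform version of the sparsity assumption of Lu et al. We also impose it on each neighbor's slate. Proposition 5.5 shows that some such extension is necessary.

**Assumption 2.3 (Anonymous, diffuse spillovers).** The response is symmetric in $t_1,\dots,t_k$. For every $\mathbf t$ and $s\ge0$, there is a set $A$ of at most $s$ characters with
$$\sum_{S\notin A\cup\{0\}}|\alpha^j_S(\mathbf t)|\le\tau_s/(2k)\qquad\text{for all }j=1,\dots,k.$$

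Symmetry and the factor $1/k$ parallel the isomorphism invariance and Lipschitz condition of Lu et al. on star-shaped neighborhoods. The further requirement is that, at a given configuration, one set $A$ serves all neighbors. This set is unknown and may change from one configuration to the next.

Write $\mathcal F_{\rm sep}$ for the responses satisfying Assumption 2.2, and $\mathcal F$ for those also satisfying Assumption 2.3.

**Illustrative example.** Write $t_{j,l}=(-1)^{x_{j,l}}$. For a family $\mathcal E$ of $(k+1)$-subsets of $[p]$, let
$$f_{\mathcal E}(\mathbf t)=\sigma\,(-1)^{\sum_{E\in\mathcal E}\det(x_{j,l})_{0\le j\le k,\ l\in E}},\tag{1}$$
with determinants over $\mathbb F_2$. The exponent is symmetric in the slates and linear in each. As a function of any one slate, $f_{\mathcal E}$ is therefore $\sigma$ times a single character, chosen by the other slates. It belongs to $\mathcal F$ whenever $0<\sigma\le(k+1)^{-\gamma}/(2k)$: take $A=\varnothing$ in Assumption 2.3 if $s<k$, and all $k$ characters otherwise. Yet for $k=1$ and $\mathcal E$ a perfect matching, all $4^p$ joint Walsh coefficients have the same magnitude.

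## 3. Identification

The responses (1) have no short summary. The main theorem shows that, at large degree, all behavior without a short summary has a small total effect.

**Theorem 3.1 (Existence of an exposure mapping).** For every $\varepsilon>0$ there are $d$ and $k_0$ such that the following holds for all $p$ and all $k\ge k_0$. Every $f\in\mathcal F$ has a subspace $\Gamma$ of dimension at most $d$ for which
$$|f(\mathbf t)-f(\mathbf t')|\le\varepsilon\quad\text{whenever }t_j\text{ and }t'_j\text{ share a }\Gamma\text{-cell for every }j=0,\dots,k.$$
By symmetry, $f$ is thus uniformly within $\varepsilon$ of a function of the exposures
$$Z_S(t_0),\qquad\frac1k\sum_{j=1}^kZ_S(t_j),\qquad S\in\Gamma.$$

The hypothesis concerns changing one slate at one configuration. The conclusion allows all slates to change at once, and holds with the same $\Gamma$ everywhere, including at complete rollouts.

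The idea of the proof is to transform two neighborhoods into nearly the same list of slates. Each move preserves the currently active characters, and so nearly preserves the response. There are two obstacles. A neighborhood can activate a character that happens to be constant on its remaining slates, and thereby force a bias on the common list. The other neighborhood can then activate the same character and run out of slates that match.

We handle both by transforming many independent neighborhoods at once and dropping them at random times. A communication bound shows that their demands are almost always compatible. The random dropping makes it unlikely that one neighborhood opposes another for long. Appendix A gives the proof.

## 4. Estimation

At fixed degree we assign all slates independently and uniformly. We then run least squares over a finite net of $\mathcal F_{\rm sep}$, constructed in Appendix B.1.

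At large degree, independent assignment makes each exposure average nearly zero. We need a design that varies the average of every character without knowing which ones matter. Algorithm 1 does this by giving each ego a small random menu of slates. It adapts the ego-cluster design of Saint-Jacques et al. (2019).

**Algorithm 1: Random-menu emulator.**

1. Take $d$ from Theorem 3.1 at accuracy $\varepsilon/8$, and set $M=\lceil16\cdot4^d/\varepsilon\rceil$.
2. Split each ego's neighbors into $M$ consecutive groups of nearly equal size.
3. For each ego, draw independent uniform slates $u_0,\dots,u_M$. Give $u_0$ to the ego and $u_l$ to its $l$-th group.
4. For each subspace of dimension at most $2d$ and each list $c_0,\dots,c_M$ of its cells, form the set $I$ of egos with $u_l\in c_l$ for all $l$.
5. Output
$$\hat f\in\arg\min_{h\in\mathcal F}\ \max_{I\ne\varnothing}\Big|\frac1{|I|}\sum_{i\in I}\big(Y_i-h(\mathbf T_i)\big)\Big|.$$

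## 5. Theoretical analysis

Throughout this section, $0<\varepsilon<1/4$.

**Step 1: The exponent at fixed degree.**

**Theorem 5.1 (Upper bound).** There is $C=C(k)$ such that least squares under uniform assignment is $\varepsilon$-accurate on $\mathcal F_{\rm sep}$ whenever $n\ge C\varepsilon^{-C}p^{k+1}$.

**Theorem 5.2 (Lower bound).** Let $p\ge k+2$ and $\varepsilon\le(k+1)^{-\gamma}/(4k)$. Under any design, $\varepsilon$-accuracy on $\mathcal F$ requires
$$n\ge\frac1{6\varepsilon^2}\binom p{k+1}.$$

Since $\mathcal F\subseteq\mathcal F_{\rm sep}$, the exponent $k+1$ is exact for both classes at small fixed $\varepsilon$.

**Step 2: The exponent at large degree.**

**Theorem 5.3 (Linear sample complexity).** There are $C$ and $k_1$, depending on $\varepsilon$ but not on $p$ or $k$, such that Algorithm 1 is $\varepsilon$-accurate on $\mathcal F$ whenever $k\ge k_1$ and $n\ge Cp$. For $p\ge3$, every design requires $n\ge p/(6\varepsilon^2)$.

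Applying Theorem 5.1 to the finitely many degrees below $k_1$ gives a uniform statement.

**Corollary 5.4 (Every degree).** There is $C=C(\varepsilon)$ such that $Cp^C$ egos suffice for $\varepsilon$-accuracy on $\mathcal F$, for all $p$ and $k$.

**Step 3: Two ingredients that cannot be dropped.**

**Proposition 5.5.**

(a) Suppose the conditions on neighbors' slates are imposed only for $s=0$. Then $\varepsilon$-accuracy requires $n\ge2^p$ at every degree, even for symmetric Lipschitz responses that ignore the unit's own slate.

(b) Under independent uniform assignment, $\varepsilon$-accuracy on $\mathcal F$ with $\varepsilon<1/8$ requires $n\ge0.8\,e^{k/8}$.

**Scope of these results.** They settle the dependence on $p$ in the two regimes, but not the dependence on $\varepsilon$. Our proof of Theorem 3.1 gives tower-type constants, whereas (1) shows only that $k_0$ must be at least of order $\varepsilon^{-1/(1+\gamma)}$. The estimators use exhaustive search, and we make no claim about running time or performance at moderate sample sizes.

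## 6. Conclusion

A global emulator can be learned from polynomially many units without specifying an exposure mapping. At fixed degree, each neighbor costs one factor of $p$. At large degree, anonymity and shared sparsity force an exposure mapping to exist, and the cost falls to a single factor of $p$. Two questions remain: the true size of the degree threshold, and whether Theorem 3.1 holds when the set $A$ in Assumption 2.3 may differ between neighbors.

## Appendix A. Proofs for Section 3

### A.1 Notation and an entropy bound

Call $g:\mathcal T^k\to[-1,1]$ *admissible* if it is symmetric and has the following property. For every list and every $s\ge0$, there is an *active set* of at most $s$ characters such that

> **(M)** replacing any one slate by a slate that agrees with it on the active set changes $g$ by at most $\tau_s/k$.

Taking $s=0$ shows that any single replacement changes $g$ by at most $1/k$. By Assumption 2.3, $f(t_0,\cdot)$ is admissible for every $t_0$.

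The phrase "for large $k$" always refers to a threshold independent of $p$. Let $U$ be the uniform law on $\mathcal T^k$. We use the Donsker–Varadhan inequality
$$\mathbb E_P\Psi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\Psi.\tag{2}$$

The *$\Gamma$-histogram* of a list $X$ is the empirical distribution of its cells. Let $K_\Gamma(X)$ be the relative entropy of this histogram with respect to the uniform distribution on cells.

**Lemma A.1.** If $\mathrm{KL}(X\|U)\le Dk$, then $\mathbb EK_\Gamma(X)\le D+1$ for $k$ large in terms of $\dim\Gamma$.

*Proof.* There are at most $(k+1)^{|\Gamma|}$ histograms, and each has $U$-probability at most $e^{-kK_\Gamma}$. Apply (2) with $\Psi=kK_\Gamma$. ∎

### A.2 Coupling independent neighborhoods

For a cell $c$, write $B_c(S)=k^{-1}\sum_{j:X_j\in c}Z_S(X_j)$. The next proposition says that an admissible function is nearly constant on any high-entropy random list that has no predictable bias within cells. It is essential that $\theta$ does not depend on the number of cells.

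**Proposition A.2.** For all $\zeta>0$ and $D\ge1$ there is $\theta\in(0,1)$ such that the following holds for every $L$, and for $k$ large in terms of $\zeta,D,L$. Let $\Gamma$ have at most $L$ cells. Let $X$ be a random list with exactly $n_c$ slates from each cell $c$, in fixed positions, and let $U'$ be the uniform law on such lists. If
$$\mathrm{KL}(X\|U')\le Dk,\qquad\sum_c\max_{S\notin\Gamma}\mathbb E|B_c(S)|\le\theta,$$
then $\mathbb E|g(X)-\mathbb Eg(X)|\le\zeta$ for every admissible $g$. (An empty maximum is zero.)

*Proof.* Choose $s\ge1$ and $\eta\in(0,1/2)$ with $2\tau_s+2\sqrt{26\eta}\le\zeta$. Set
$$a=2^s,\quad\delta=\frac\eta a,\quad\delta_0=\frac{\eta\delta}5e^{-a/\eta},\quad\lambda=\frac3{\delta_0}\log\frac{3a}{\eta\delta_0},\quad m=\lceil e^\lambda\rceil+1.$$
Choose $R$ with $\kappa:=1-(1-a^{-m})^R\ge1-\eta$. Step 2 specifies an integer $d_0$ that depends only on these constants and $D$. Finally set
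$$\theta_1=\frac{\eta\delta_0}{m\,2^{d_0}a^m},\qquad\theta=\eta\delta_0\theta_1 .$$

**Step 1: the protocol.** Players $1,\dots,m$ privately hold independent copies $X^1,\dots,X^m$ of $X$, and have private coins. Each player overwrites each of its slates at most once. Each also has an independent exponential clock of rate $\lambda$, and is *alive* until the clock rings. A player *survives* if it is alive at time $1$. The *public history* consists of the clock rings, proposals and spoken bits so far.

By translation, identify every cell with the subgroup $H$ on which all characters of $\Gamma$ equal one. In the rest of this proof, characters are characters of $H$, and integrals are uniform averages over $H$. Each cell $c$ carries the following objects, whose index $c$ we often omit.

- For player $i$, the set $J_i$ of positions in the cell not yet overwritten, and the biases $b_i(S)=|J_i|^{-1}\sum_{j\in J_i}Z_S(X^i_j)$.
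- A public subspace $V$ of characters, initially zero, with an ordered basis. Each basis vector is owned by a player.

The *owner* of a nonzero $S\in V$ is the owner of the last basis vector in its expansion. Characters with distinct owners have distinct last basis vectors. Hence:

> **(O)** A nonempty sum of characters with distinct owners is nonzero, and belongs to one of those owners.

A cell is *closed* from the start if $n_c<\sqrt k$, or if initially $\mathbb P(|b_1(S)|>\delta_0)>\theta_1$ for some $S\ne0$. By the hypothesis, these cells contain at most $L\sqrt k+\eta k\le2\eta k$ positions. Any other cell is open until $\dim V$ reaches $d_0$, when it closes.

*Questioning.* To question player $i$, repeat the following for as long as possible. Take the first open cell and character $S\notin V$ for which
$$\mathbb P\big(|b_i(S)|>\delta_0\mid\text{public history}\big)>\theta_1.$$
The player says whether $|b_i(S)|>\delta_0$. If so, append $S$ to the basis of $V$, with owner $i$. No question recurs within this loop, so it terminates.

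*Rounds.* Cell $c$ has a round at each time $l/n_c$ with $1\le l\le(1-\eta)n_c$, provided it is still open. Ties are broken in a fixed order, and a round that has begun is completed. There are at most $k$ rounds in total, and always $|J_i|\ge\eta n_c$. A round has three parts.

1. *Demands.* Let $A_i$ be the span of the active set at player $i$'s current list, restricted to $H$. Then $|A_i|\le a$. Put
$$E_i=\{S\in A_i\setminus\{0\}:|b_i(S)|>\delta\}.$$
If $i$ is dead, or $E_i$ contains a character owned by another player, then $i$ *passes* and resets $E_i=\varnothing$. Privately define
$$\pi_i=1+(1-\eta)\sum_{S\in E_i}b_i(S)Z_S,\qquad\mu_i=\sum_{S\in A_i}b_i(S)Z_S .$$
Here $\mu_i(u)$ equals $|A_i|$ times the fraction of slates in $J_i$ that agree with $u$ on $A_i$. If $i$ does not pass, then $\pi_i-(1-\eta)\mu_i\ge\eta-a\delta=0$. In all cases $0\le\pi_i\le a$.

2. *Voting.* Draw $R$ public uniform proposals from $H$. For each proposal $u$, the players speak in turn, and player $i$ accepts with probability $\pi_i(u)/a$. The first unanimously accepted proposal, if there is one, is *chosen*.

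3. *Adoption.* If $u$ is chosen, the players act in turn. A player who has not passed adopts $u$ with probability $(1-\eta)\mu_i(u)/\pi_i(u)$. To adopt, it picks a uniform position in $J_i$ among those that agree with $u$ on $A_i$, and privately overwrites it by $u$.

Each player is questioned immediately after each of its votes and each of its adoption turns.

Every spoken bit depends only on the speaker's data, the speaker's coins and the public history. By the rectangle property of protocols (Kushilevitz and Nisan, 1997), the players' private states are therefore independent given the public history. A player's conditional law changes only when that player speaks or acts, and questioning follows at once. So, outside player $i$'s own turns and questioning,
$$\mathbb P\big(|b_i(S)|>\delta_0\mid\text{public history, other players' states}\big)\le\theta_1\tag{3}$$
for every open cell and every $S\notin V$.

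Let $e_i$ be the fraction of player $i$'s slates that are never overwritten. Steps 2–4 prove that
$$\mathbb E[e_i\mid i\text{ survives}]\le13\eta.\tag{4}$$
The argument is the same for all players, so take $i=1$ and condition on its survival throughout those steps. The clocks are independent of the data and coins, so (3) remains valid.

**Step 2: few cells close.** Each question is answered positively with conditional probability above $\theta_1$, and there are at most $Ld_0$ positive answers. The total number $\ell$ of spoken bits therefore satisfies
$$\mathbb E\ell\le mRk+Ld_0/\theta_1\le(mR+1)k$$
for large $k$.

Divide $[0,1]$ into $q=\lceil4/(\eta\delta_0)\rceil$ equal intervals. Define the *schedule* to record, for each player and position, the interval in which that position is overwritten, if any. There are at most $(q+1)^{mk}$ schedules. In one interval, a player overwrites at most $n_c/q+1\le\eta\delta_0n_c/2$ positions of an initially open cell $c$.

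Suppose player $i$ contributes a basis vector $S$ to $V_c$, and let $J'$ be the value of $J_i$ at the start of that interval. Then
$$\Big|\sum_{j\in J'}Z_S(X^i_j)\Big|\ge\eta\delta_0n_c/2.\tag{5}$$

Now fix all randomness other than the data. The spoken bits and the schedule determine every basis vector, its owner and its set $J'$. Under $(U')^{\otimes m}$, the corresponding events (5) are independent, because the basis vectors in each cell are linearly independent. By Hoeffding's inequality, each has probability at most
$$2e^{-\eta^2\delta_0^2n_c/8}\le e^{-\eta^2\delta_0^2n_c/16}.$$
The data that produce a given bit string and schedule thus have uniform measure at most $e^{-\Xi}$, where
$$\Xi=\frac{\eta^2\delta_0^2}{16}\sum_cn_c\dim V_c$$
is evaluated at the end of the protocol.

The possible bit strings are prefix-free. By Kraft's inequality, the uniform integral of $e^\Xi2^{-\ell}$ over the support of the data is at most $(q+1)^{mk}$. Applying (2) and averaging over the other randomness gives
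$$\mathbb E\,\Xi\le\big(mD+m\log(q+1)+mR+1\big)k.$$
Take $d_0=\lceil16(mD+m\log(q+1)+mR+1)/(\eta^3\delta_0^2)\rceil$. Cells that reach dimension $d_0$ then contain at most $\eta k$ positions in expectation. Including the initial closures, the expected fraction of positions in closed cells is at most $3\eta$.

**Step 3: demands are compatible.** Fix an initially open cell and write $n=n_c$. Call a round *clean* if, at its start, for every $i$,
$$E_i\cap\Big(V+\sum_{i'\ne i}A_{i'}\Big)\subseteq V.$$
The set in parentheses has at most $2^{d_0}a^m$ elements, and is determined by the public history and the other players. By (3), a round is unclean with probability at most $m2^{d_0}a^m\theta_1=\eta\delta_0$.

Call a nonzero element of $V$ *foreign* if its owner is not player 1. Consider a clean round, and a nonempty sum $\sum_{i\in I}S_i$ with $S_i\in E_i$. Suppose that the sum is zero, or that $1\notin I$ and the sum lies in $A_1$. Cleanliness then puts every $S_i$ in $V$, and the passing rule makes $i$ its owner. By (O), the first case is impossible. In the second, the sum is foreign and its owner is alive.

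Expanding the products, we conclude that $\prod_i\pi_i$ and $\rho=\prod_{i\ne1}\pi_i$ both integrate to one. Moreover, for nonzero $S'\in A_1$, the coefficient $\hat\rho(S')=\int\rho Z_{S'}$ vanishes unless $S'$ is foreign with a living owner. Since $\rho$ is a probability density, $|\hat\rho(S')|\le1$.

Condition on all states at the start of a clean round in which player 1 does not pass. The chosen slate has sub-probability density $\kappa\rho\pi_1$. By the adoption rule and the meaning of $\mu_1$, position $j\in J_1$ is overwritten with probability
$$\frac{\kappa(1-\eta)|A_1|}{|J_1|}\int\rho(u)\,\mathbf 1\{u\text{ agrees with }X^1_j\text{ on }A_1\}\,du=\frac{\kappa(1-\eta)}{|J_1|}\sum_{S'\in A_1}\hat\rho(S')Z_{S'}(X^1_j).$$
Hence $W(S):=\sum_{j\in J_1}Z_S(X^1_j)$ has expected increment
$$-\kappa(1-\eta)\sum_{S'\in A_1}\hat\rho(S')\,b_1(S+S').\tag{6}$$

**Step 4: foreign biases stay small.** Let $\beta_l$ be the largest $|b_1(S)|$ over foreign $S$ at the start of round $l$, or zero if there are none. Say that player 1 *tracks* player $o\ne1$ in a round if, at its start, $o$ is alive and owns an element of $A_1$.

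Let $S$ be foreign with owner $o$, and consider a clean round in which $o$ is not tracked. By (O), $S+S'$ is foreign in every nonzero term of (6). The expected increment of $W(S)$ is then at most $a\beta_l$ in absolute value. This also holds if player 1 passes. In every other round it is at most $1$.

We exclude four events, each of probability at most $\eta$.

*(i) More than $\delta_0n$ rounds are unclean.* Use Step 3 and Markov's inequality.

*(ii) Some foreign $S$ has $|b_1(S)|>\delta_0$ when it enters $V$.* Foreign characters enter during another player's questioning, and there are at most $2^{d_0}$ of them. By (3), the probability is at most $2^{d_0}\theta_1$.

*(iii) Some player is tracked in more than $\delta_0n$ rounds.* Let $w_o$ count the rounds in which $o$ is tracked. To be tracked once more, $o$ must stay alive for a further time $1/n$. Memorylessness gives, for $r\ge1$,
$$\mathbb P(w_o\ge r+1)\le e^{-\lambda/n}\,\mathbb P(w_o\ge r).$$
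Also $\sum_ow_o\le an$, so $\sum_o\mathbb P(w_o\ge r)\le an/r$. With $r=\lfloor\delta_0n/2\rfloor\ge\delta_0n/3$, we obtain
$$\sum_o\mathbb P(w_o\ge2r)\le\frac{3a}{\delta_0}e^{-\lambda\delta_0/3}=\eta.$$

*(iv) For some foreign $S$, the martingale part of $W(S)$, accumulated over the rounds that start after $S$ enters $V$, ever exceeds $\delta_0n$ in absolute value.* Index the elements of $V$ by their coordinates in the ordered basis. This gives at most $2^{d_0}$ martingales with increments bounded by $2$. The maximal Azuma inequality bounds the probability by $2^{d_0+1}e^{-\delta_0^2n/8}$, which is below $\eta$ for large $k$ because $n\ge\sqrt k$.

Outside these events, add up the contributions to $W(S)$, allowing $1$ for a round in progress when $S$ enters. Since $|J_1|\ge\eta n$,
$$\eta n\,\beta_l\le5\delta_0n+a\sum_{l'<l}\beta_{l'}.$$
The discrete Gronwall inequality gives $\beta_l\le(5\delta_0/\eta)e^{a/\eta}=\delta$ in every round.

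When $\beta_l\le\delta$, player 1 does not pass. If the round is also clean, (6) with $S=0$ shows that it adopts with probability at least
$$\kappa(1-\eta)(1-a\delta)\ge1-3\eta.$$

We can now bound $\mathbb Ee_1$. The shortfall between positions and scheduled rounds contributes $2\eta$, and closed cells contribute $3\eta$. The four events contribute $4\eta$, unclean rounds $\eta$, and the remaining failures to adopt $3\eta$. This proves (4).

**Step 5: comparing two survivors.** By (M), each player's value of $g$ changes by at most $\tau_s$ during the protocol. There are at most $k$ rounds, so players $i$ and $i'$ adopt together in at least $(1-e_i-e_{i'})k$ of them. Their final lists share that many slates. Since $g$ is symmetric,
$$|g(X^i)-g(X^{i'})|\le2\tau_s+e_i+e_{i'}.\tag{7}$$

Let $N_i$ be the number of survivors other than $i$. It is binomial with mean at least one, so $\mathbb EN_i^2\le2(\mathbb EN_i)^2$. By Cauchy–Schwarz and (4),
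$$\frac1{m-1}\sum_{i'\ne i}\mathbb E[e_i\mid i,i'\text{ survive}]=\frac{\mathbb E[e_iN_i\mid i\text{ survives}]}{\mathbb EN_i}\le\sqrt{26\eta}.$$
Take expectations in (7) given that $i$ and $i'$ survive, and average over pairs. The left side is independent of the clocks, so
$$\mathbb E|g(X^1)-g(X^2)|\le2\tau_s+2\sqrt{26\eta}\le\zeta.$$
Jensen's inequality completes the proof. ∎

### A.3 Summarizing a random neighborhood

We remove the hypothesis on biases by an entropy increment, in the style of Green's (2005) arithmetic regularity lemma.

**Lemma A.3.** For all $\zeta\in(0,1)$ and $D\ge1$ there is an integer $C$ such that the following holds for large $k$. If $\mathrm{KL}(X\|U)\le Dk$, there is a subspace $\Gamma^*$ of dimension at most $C$ with this property. Let $Q$ list the $\Gamma^*$-cells of $C$ slates sampled from $X$ with replacement. Then every admissible $g$ has a function $\Phi$, with $|\Phi|\le1$, such that
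$$\mathbb E|g(X)-\Phi(Q)|\le\zeta.$$

*Proof.* Put $\zeta'=\zeta/6$. Take $\theta$ from Proposition A.2 for accuracy $\zeta'$ and entropy constant $(D+1)/\zeta'$. Set $\theta'=\zeta'\theta/2$ and $r_0=\lceil2(D+1)/\theta'^2\rceil$.

Start with $\Gamma_1=\{0\}$. At stage $r\le r_0$, sample $M_r$ further slates from $X$ and record their $\Gamma_r$-cells. Let $Q_r$ be everything recorded so far. For each $\Gamma_r$-cell $c$, choose $S_c\notin\Gamma_r$ to maximize $\mathbb E[|B_c(S)|\mid Q_r]$. Let $\Gamma_{r+1}$ be spanned by $\Gamma_r$ and all the $S_c$. If no character lies outside $\Gamma_r$, add nothing and read $B_c(S_c)$ as zero.

The dimensions obey deterministic bounds $d_r$, with $d_1=0$ and $d_{r+1}=d_r+2^{d_r}$. Round $k$ times the latest sample frequencies to integers $n_c$ summing to $k$. Choose $M_r$ so large in terms of $d_r$ that, for large $k$, the true cell counts $N_c$ satisfy
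$$\mathbb E\sum_c|n_c-N_c|\le\theta'k.\tag{8}$$
The record $Q_{r_0}$ has boundedly many possible values. So the span $\Gamma^*$ of all possible $\Gamma_{r_0+1}$ has bounded dimension. Let $C$ bound both this dimension and $\sum_rM_r$. Each $Q_r$ is then a function of $Q$.

The chain rule, Pinsker's inequality and Jensen's inequality give
$$K_{\Gamma_{r+1}}(X)-K_{\Gamma_r}(X)\ge\frac12\Big(\sum_c|B_c(S_c)|\Big)^2.$$
These increments sum to at most $K_{\Gamma^*}(X)$. By Lemma A.1, some stage $r$ has $\mathbb E\sum_c|B_c(S_c)|\le\theta'$. Fix that stage.

Form $\tilde X$ by sorting $X$ by cell, keeping the first $n_c$ slates in each cell $c$, and filling any shortage with fresh uniform slates of that cell. Given the $n_c$, this operation maps $U$ to $U'$. By data processing,
$$\mathbb E\,\mathrm{KL}(\tilde X\mid Q_r\,\|\,U')\le Dk+I(X;Q_r)\le(D+1)k.$$
The operation changes each $B_c(S)$ by at most $|n_c-N_c|/k$. So the bias sum in Proposition A.2, computed for $\tilde X$ given $Q_r$, has mean at most $2\theta'$.

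By Markov's inequality, Proposition A.2 applies to this conditional law except with probability $2\zeta'$. Set $\Phi=\mathbb E[g(\tilde X)\mid Q_r]$. Using (8),
$$\mathbb E|g(X)-\Phi|\le\theta'+\zeta'+4\zeta'\le\zeta.\qquad∎$$

### A.4 Proof of Theorem 3.1

Assume $\varepsilon<1$, and choose $s\ge1$ with $\tau_s\le\varepsilon/8$. We first find a subspace of bounded dimension such that
$$|f(t_0,x)-f(t_0,x')|\le\varepsilon\tag{9}$$
for every $t_0$ and all neighbor lists $x,x'$ whose corresponding slates share a cell.

Put $\varepsilon_1=4^{-s}\varepsilon/2$. Take $C$ from Lemma A.3 with $D=2s$ and $\zeta=\varepsilon_1/8$. Set
$$\nu=\frac{\varepsilon_1}{8C2^C},\qquad r_1=\lceil8C/\varepsilon_1\rceil.$$
We build subspaces $\Lambda_1\subseteq\Lambda_2\subseteq\cdots$, starting from $\Lambda_1=\{0\}$.

**Step 1: randomizing a violation.** Suppose (9) fails for $\Lambda_r$, at $(t_0,x,x')$. For $j=1,\dots,k$ in turn, multiply $x_j$ and $x'_j$ by the same random slate. Draw it uniformly from the subgroup on which the active characters of $f(t_0,\cdot)$ at both current lists equal one. Call the resulting lists $X_r$ and $X'_r$.

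Their corresponding slates still share a $\Lambda_r$-cell. Each subgroup has density at least $4^{-s}$, so both laws have relative entropy at most $2sk$ with respect to $U$. By (M), the gap between the two responses falls by at most $2\tau_s$.

By Assumption 2.2, replacing $t_0$ by a slate that agrees with it on a suitable set of $2s$ characters costs at most another $2\tau_s$. Such slates have density at least $4^{-s}$. Hence, for an independent uniform slate $u$,
$$\mathbb E|f(u,X_r)-f(u,X'_r)|\ge\varepsilon_1.\tag{10}$$

**Step 2: recording its biases.** Write $\bar Z_S(X)=k^{-1}\sum_jZ_S(X_j)$. Let $\Lambda_{r+1}$ be spanned by $\Lambda_r$ and all $S$ for which $\mathbb E|\bar Z_S(X_r)|>\nu$ or $\mathbb E|\bar Z_S(X'_r)|>\nu$.

This adds boundedly many dimensions, by the entropy argument of Impagliazzo, Moore and Russell (2014). If $S_1,\dots,S_e$ are linearly independent with span $\Lambda$, superadditivity of relative entropy and Pinsker's inequality give
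$$K_\Lambda(X)\ge\frac12\sum_{l=1}^e\bar Z_{S_l}(X)^2.$$
Apply Lemma A.1 with $e=\lfloor2(2s+1)/\nu^2\rfloor+1$. For large $k$, neither list can contribute $e$ independent characters.

**Step 3: the construction stops.** Suppose (9) fails for each of $\Lambda_1,\dots,\Lambda_{r_1}$. The uniform mixture of the $2r_1$ laws of $X_r$ and $X'_r$ has relative entropy at most $2sk$. Lemma A.3 gives one subspace $\Gamma^*$ that serves all the functions $f(u,\cdot)$.

For all but $C$ indices $r$, we have $\Gamma^*\cap\Lambda_{r+1}=\Gamma^*\cap\Lambda_r$. For such an index, each $S\in\Gamma^*$ lies either in $\Lambda_r$ or outside $\Lambda_{r+1}$. In the first case, $\bar Z_S(X_r)=\bar Z_S(X'_r)$. In the second, both have expected absolute value at most $\nu$.

By Fourier inversion, the two $\Gamma^*$-histograms are then within expected total variation distance $2^C\nu$. The two samples $Q$ can thus be coupled to differ with probability at most $C2^C\nu$. Averaging (10) over $r$ and using the triangle inequality gives
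$$\varepsilon_1\le2\zeta+2C2^C\nu+2C/r_1\le\tfrac34\varepsilon_1,$$
a contradiction. So (9) holds for some $\Lambda_r$ with $r\le r_1$.

**Step 4: the unit's own slate.** Choose boundedly many reference lists such that every neighbor list $x$ has a $\Lambda_r$-histogram within total variation distance $\varepsilon$ of that of some reference $x^*$. By (9), symmetry and (M) with $s=0$,
$$|f(u,x)-f(u,x^*)|\le2\varepsilon\qquad\text{for all }u.$$
For each reference, add to $\Lambda_r$ the $s$ characters that Assumption 2.2 supplies for $f(\cdot,x^*)$. Let $\Gamma$ be the span.

Two configurations whose slates share their $\Gamma$-cells can use the same reference. Their responses therefore differ by at most $4\varepsilon+\tau_s\le5\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/5$ proves the theorem. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

Let $\Delta$ be the difference of two members of $\mathcal F_{\rm sep}$. Norms refer to the uniform law.

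**Step 1: mean-square error controls uniform error.** Let $h$ be the restriction of $\Delta$ to one slate. Assumption 2.2 and Cauchy–Schwarz give
$$|h(u)|\le\sqrt{2s+1}\,\|h\|_2+\tau_s.$$
If $v=|h(u)|>0$, the choice $s=\lceil(2/v)^{1/\gamma}\rceil-1$ yields
$$\|h\|_2^2\ge\tfrac13(v^2/4)^\chi,\qquad\chi=1+1/(2\gamma).$$
Start at any configuration and average over one slate at a time, using Jensen's inequality each time. This gives
$$\|\Delta\|_2^2\ge c(k)\,\|\Delta\|_\infty^{2\chi^{k+1}}.\tag{11}$$

**Step 2: a small net.** We use a small-bias set in the sense of Naor and Naor (1993). For $\delta\in(0,1)$, Hoeffding's inequality gives a multiset $\Omega$ of $\lceil2(p+1)/\delta^2\rceil$ slates on which every nonconstant character has mean at most $\delta$ in absolute value.

In each slate, the Walsh coefficients of $\Delta$ have $\ell_1$ norm at most $3$, so those of $\Delta^2$ have $\ell_1$ norm at most $9$. Replacing $\mathcal T$ by $\Omega$ one slate at a time shows that
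$$\big|\,\|\Delta\|_2^2-\mathbb E_{\Omega^{k+1}}\Delta^2\big|\le9(k+1)\delta.$$

Classify the responses by their values on $\Omega^{k+1}$, rounded down to multiples of $\sqrt\delta$. One representative from each class gives an $L_2$ net $\mathcal N\subseteq\mathcal F_{\rm sep}$ of radius $r$, where
$$r^2=10(k+1)\delta,\qquad\log|\mathcal N|\le|\Omega|^{k+1}\log(4/\sqrt\delta).$$

**Step 3: least squares.** For $h\in\mathcal N$, the excess loss $(Y-h)^2-(Y-f)^2$ is sub-Gaussian with an absolute constant, and has mean $\|h-f\|_2^2$. If $n\ge Cr^{-4}\log(20|\mathcal N|)$, then with probability $0.9$ all these empirical means are accurate to within $r^2$. The minimizer then satisfies $\|\hat f-f\|_2^2\le3r^2$. By (11), it suffices to take $\delta=c'(k)\,\varepsilon^{2\chi^{k+1}}$. ∎

### B.2 Proof of Theorem 5.2

Take the responses (1) with $\sigma=2\varepsilon$. There are $2^b$ of them, where $b=\binom p{k+1}\ge3$. Evaluating at the standard basis vectors indexed by $E$ reveals whether $E\in\mathcal E$. So any two are at uniform distance $4\varepsilon$.

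Under any adaptive design, the law of the data has relative entropy at most $2n\varepsilon^2$ with respect to its law under $f=0$. Fano's inequality gives $2n\varepsilon^2\ge(0.9b-1)\log2$, which implies $n\ge b/(6\varepsilon^2)$. ∎

### B.3 Proof of Theorem 5.3

Let $k_1$ be the larger of $M$ and the threshold of Theorem 3.1 at accuracy $\varepsilon/8$. Algorithm 1 forms at most $2^{2dp}4^{d(M+1)}$ sets $I$. Each contains a given ego with probability at least $4^{-d(M+1)}$.

For $n\ge Cp$, Chernoff and Gaussian tail bounds show that, with probability $0.9$, every $I$ is nonempty and has mean noise at most $\varepsilon/5$ in absolute value. On this event, $\Delta=\hat f-f$ has mean at most $2\varepsilon/5$ in absolute value on every $I$.

Suppose $|\Delta(\mathbf t)|>\varepsilon$ for some $\mathbf t$. Let $\Gamma$ be the sum of the subspaces that Theorem 3.1 gives for $f$ and $\hat f$, so that $\dim\Gamma\le2d$. Sort the neighbors in $\mathbf t$ by cell, and give each of the $M$ groups the cell of its first member.

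At most $4^d$ groups meet more than one cell, and each group has at most $2k/M$ members. So at most $\varepsilon k/8$ neighbors must change cell, which changes $\Delta$ by at most $\varepsilon/4$. Moving all slates within their cells changes $\Delta$ by at most another $\varepsilon/4$.

Take the set $I$ indexed by the cell of $t_0$ and these $M$ cells. On it, $\Delta$ has constant sign and magnitude above $\varepsilon/2$. This is a contradiction.

For the lower bound, repeat Appendix B.2 with the $2^p$ responses $2\varepsilon Z_S(t_0)$. ∎

### B.4 Proof of Proposition 5.5

(a) For a slate $v$, let
$$f_v(\mathbf t)=\frac{\#\{j\ge1:t_j=v\}}{2k}.$$
This response is symmetric, ignores $t_0$, satisfies the conditions for $s=0$, and has maximum $1/2$. At every configuration, $\sum_vf_v^2\le1/4$.

Let $P_0$ and $P_v$ be the laws of the data under the zero response and under $f_v$. Averaging over $v$ shows that some $v$ has $\mathrm{KL}(P_0\|P_v)\le n2^{-p}/8$. An $\varepsilon$-accurate estimator forces total variation distance at least $0.8$ between these laws. Pinsker's inequality then gives $n\ge2^p$.

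(b) The response
$$\frac12\Big(\frac1k\sum_{j=1}^kt_{j,1}-\frac12\Big)_+$$
belongs to $\mathcal F$ and has maximum $1/4$. Under uniform assignment, it is nonzero at a given unit with probability at most $e^{-k/8}$. Its data law is therefore within total variation distance $ne^{-k/8}$ of $P_0$, and this distance must be at least $0.8$. ∎
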